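# Latent Tree Models as Ensembles of Smaller Models: Threshold, Separation, and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting builds a density from many small models, in the hope that their number makes up for their size. We determine when subexponentially many members can represent a generic latent tree model with $d$ observed variables, boundedly many states and untied parameters. For trees of bounded degree, the threshold is the dimension $D$ of the target family. A suitable class of members of dimension $D-o(d)$ suffices, whereas members from a class of dimension $D-\Omega(d)$ must number $e^{\Omega(d)}$. The lower bound allows signed coefficients, limits, and any fixed class defined by arithmetic, comparisons and exponentials. For arbitrary trees, the threshold is the dimension left after conditioning on $o(d)$ hidden variables. The same method shows that a generic bounded-degree model with $r$ hidden states and $k$ components per variable has tensor rank $k^{(1-o(1))d}$ as $\min\{d,\log_k r\}\to\infty$, beyond the $k^{d/2}$ limit of earlier depth separations. Finally, we prove an *approximate* separation for random targets and convex mixtures of sum-product networks, with architectures from a list of size $e^{O(d)}$ fixed in advance. If the members have $\Omega(d)$ fewer free weights than the threshold, the KL divergence stays $\Omega(d)$ until there are exponentially many of them.

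## 1 Introduction

A mixture model can be made more expressive by enlarging one network or by combining many networks. Jaini, Poupart and Yu [6] studied both routes for homogeneous mixtures, a class that includes hidden Markov models (HMM), latent tree models (LTM) and sum-product networks (SPN). Extending [3], they showed that a generic deep LTM needs exponentially many shallow components. They also analyzed a conditional gradient algorithm, based on [10], that adds one base network per iteration. Its error bound is proportional to the number $c_h$ of base networks in an exact representation of the target $h$. This number is exponential for shallow base networks and equals one when the base class contains the target. What happens in between? How large must the members of an ensemble be before a moderate number of them can replace one deep model?

Our first contribution answers this question, up to $o(d)$ parameters, for generic LTMs with boundedly many states. On a tree of bounded degree, the members must have essentially as many parameters as the target. Saving one percent costs exponentially many members, even if they are deeper than the target, use other trees, or are neural networks. On a general tree, parameters can be saved by conditioning on a few hidden variables, and no subexponential ensemble does substantially better.

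Our second contribution concerns members that are much smaller than the target. Every homogeneous mixture with $k$ components per variable is a mixture of $k^{d-1}$ product densities. The depth separations in [3; 6; 7] use matricization, which cannot certify more than $k^{d/2}$. We show that the trivial upper bound has the right exponent for generic bounded-degree LTMs, as $d$ and $\log_k r$ grow.

Our third contribution shows that the separation survives large errors. We draw the target at random and let the members be SPNs whose architectures come from a fixed list of size $e^{O(d)}$. If their number of weights is below the threshold by $\Omega(d)$, every subexponential mixture is almost singular to the target. For HMMs, this threshold is sharp.

The setting is fixed in §2. Upper bounds appear in §3, exact lower bounds in §4 and approximate lower bounds in §5. Appendix A contains all proofs.

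## 2 Density Estimation using Ensembles

Let $\mathcal F=\{f_1,\dots,f_k\}$, $k\ge2$, be linearly independent densities with respect to a $\sigma$-finite measure. A **homogeneous mixture** is a density
$$\sum_{j_1,\dots,j_d}\mathcal W_{j_1,\dots,j_d}\prod_{i=1}^d f_{j_i}(x_i),$$
where the tensor $\mathcal W\in(\mathbb R^k)^{\otimes d}$ is the joint law of indices $J_1,\dots,J_d\in[k]$. Discrete data is the case where the $f_j$ are point masses. Logarithms are natural unless a base is shown.

**Latent tree models.** Let $\mathsf T$ be a rooted tree with leaves $J_1,\dots,J_d$. Each internal node is a hidden variable with $r\ge2$ states and at least two children, so there are fewer than $2d$ nodes. The parameter $\theta$ consists of a law for the root and a separate conditional probability table for every other node. Each node thus has at most
$$p:=r\max\{r,k\}$$
free parameters. We write $\mathcal W(\theta)$ for the tensor, $P_\theta$ for the density, and $D$ for the dimension of the set of all $\mathcal W(\theta)$. Equivalently, $D$ is the generic rank of the Jacobian of $\mathcal W$.

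An **HMM** is the case of a hidden path $H_1,\dots,H_{d-1}$, where $H_i$ emits $J_i$ and $H_{d-1}$ also emits $J_d$. Its tables may vary with $i$.

**Base classes.** We call $\mathsf H\subseteq(\mathbb R^k)^{\otimes d}$ **tame** if it is first-order definable in $(\mathbb R,+,\times,<,\exp)$, with real constants allowed. Consider a fixed finite computation that uses arithmetic, comparisons, $\exp$ and $\log$ to produce a tensor from $s$ real parameters. Its outputs form a tame class of dimension at most $s$, and so does any finite union of such classes. Examples are all SPNs over $\mathcal F$ with at most $s$ edges, all arithmetic circuits of bounded size with $s$ free constants, and a ReLU–softmax autoregressive network with $s$ weights.

**Ensemble rank.** Define $\operatorname{rank}_{\mathsf H}(\mathcal W)$ as the least $R$, possibly infinite, such that $\mathcal W$ lies in the closure of
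$$\Big\{\sum_{i=1}^R c_i\mathcal Y_i:\ c_i\in\mathbb R,\ \mathcal Y_i\in\mathsf H\Big\}.$$
Since signs and limits are allowed, this is a lower bound on the constant $c_h$ of [6]. Products of unit vectors form a tame class of dimension $d(k-1)$. For that class we obtain the border rank, which is at most the rank and the nonnegative rank.

## 3 Compact Representation by Conditioning

The classical way to split a graphical model into smaller ones is to condition on a cutset [12]. Let $Z$ be a set of hidden nodes. Each component $K$ of $\mathsf T-Z$, rooted at its top node, carries its own LTM, possibly with hidden nodes that have fewer than two children. Let $\mathcal A_K(\varphi_K)$ be the tensor of this LTM and $D_K$ the dimension of its family. If $K$ contains no observed leaf, then $\mathcal A_K=1$ and $D_K=0$. Put
$$D(Z)=\sum_K D_K,\qquad \rho(t)=\min_{|Z|\le t}D(Z).$$
We call $\rho(t)$ the **residual dimension**. Note that $\rho(0)=D$.

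**Theorem 3.1.** *Let $t\ge0$ and $0\le\Delta\le\rho(t)$. There is a tame class of LTMs on $\mathsf T$, of dimension at most $\rho(t)-\Delta$, such that every $\mathcal W(\theta)$ is a convex combination of at most $r^{t+\sqrt d}\,k^{\Delta+\sqrt d+1}$ of its members.*

For a shallow model, conditioning is very effective. A star has about $rd(k-1)$ parameters, but $\rho(1)=d(k-1)$. Trees of bounded degree behave differently.

**Theorem 3.2.** *If every node has at most $b$ children, then for $1\le t\le d$,*
$$D-Ct\log(2d/t)\le\rho(t)\le D,$$
*where $C$ depends only on $b,r,k$. For an HMM, $D=dr(r+k-2)-O_{r,k}(1)$.*

## 4 Capacity Separation

Our main result on exact representation is a converse to Theorem 3.1. "Almost every" refers to Lebesgue measure on $\theta$, with $\mathsf H$ fixed first.

**Theorem 4.1.** *Let $\mathsf T$ be any tree as in §2, let $0<\eta<1$, and let $\mathsf H$ be tame of dimension at most $\rho(\eta d)-\eta d$. For almost every $\theta$,*
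$$\operatorname{rank}_{\mathsf H}(\mathcal W(\theta))\ge\exp\Big(\frac{\eta^3d}{36p^2}\Big).$$

**Corollary 4.2 (Threshold).** *Fix $r,k$, a sequence of trees with $d\to\infty$, and budgets $s_d\ge0$. The following are equivalent.*

1. *There are tame classes of dimension at most $s_d$ for which the ensemble rank is $e^{o(d)}$ on sets of parameters of positive measure.*
2. *There are tame classes of dimension at most $s_d$ for which every target is a convex combination of $e^{o(d)}$ members.*
3. *$s_d\ge\rho(t_d)-o(d)$ for some $t_d=o(d)$.*

*For trees of bounded degree, they are also equivalent to $s_d\ge D-o(d)$.*

For example, an LTM with $r-1$ hidden states has at most $d(r-1)(r+k-3)$ parameters. By Theorems 3.2 and 4.1, a generic $r$-state HMM needs $e^{\Omega(d)}$ such members, even if each member chooses its own tree.

When the members are far smaller than the target, the exponent approaches its maximum. The next bound has no hidden constants, so $r$ and $k$ may grow with $d$.

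**Theorem 4.3.** *Suppose every node has at most $b$ children and $r\ge k^L$ for an integer $1\le L\le d$. If $\mathsf H$ is tame of dimension at most $\sigma d$, then for almost every $\theta$,*
$$\operatorname{rank}_{\mathsf H}(\mathcal W(\theta))\ge k^{(1-\epsilon)d},\qquad \epsilon=\frac{(b+1)\log\big(e(1+\sigma L)\big)}{L\log k}.$$
*In particular, the border rank, rank and nonnegative rank all lie between $k^{(1-O(b\log(2L)/L))d}$ and $k^{d-1}$.*

The same lower bound holds for generic hierarchical tensors with $r$ basis vectors per node, since the proof only needs the LTMs to be a subfamily. Some gap between $r$ and $k$ is necessary: conditioning on alternate hidden nodes shows that an HMM has nonnegative rank at most $r^{\lfloor d/2\rfloor}$.

The closest earlier results are the generic bounds of the form $\min\{r,k\}^{d/2}$ for balanced binary trees [3] and tensor trains [7], and their extension to arbitrary trees [6]. Matricization has also been used to distinguish mixtures on different trees [14]. Such arguments need members of low rank across some cut, whereas a member with $O(d)$ parameters can have full rank across the chosen cut. Even against shallow models, linear rank methods cannot certify more than $2^dk^{\lfloor d/2\rfloor}$ [5]. Theorem 4.3 exceeds this for $k\ge5$ and large $L$. Our targets are generic, so we obtain no formula lower bound through the approach of [13].

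The proofs differentiate the ensemble with respect to the *target's parameters*. A member with $s$ parameters has at most $\binom{s+m}{m}$ independent derivatives of order at most $m$. The target has more, because distant parts of the tree can be varied independently. At $m=1$ this is the dimension count behind Terracini's lemma [16], which gives only $(D+1)/(s+1)$. Taking $m$ proportional to $d$ makes the ratio exponential. Counting high derivatives to rule out superpositions is an old idea from work on Hilbert's thirteenth problem [17]. One cannot simply multiply rank bounds for the separate parts, as border rank is not multiplicative [2].

## 5 Approximate Representation

Theorem 4.1 keeps small ensembles at a positive distance from the target, but does not bound that distance. Dimension alone cannot do so, since an arbitrarily fine finite net has dimension zero. We therefore turn to the ensembles used in [6].

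An **architecture** is a complete and decomposable SPN graph, possibly a DAG, with leaves from $\mathcal F$. The weights at each sum node are nonnegative and sum to one. A sum node with $j$ children contributes $j-1$ **free weights**.

**Theorem 5.1.** *Fix $r,\mathcal F$, $\eta\in(0,1)$, $a\ge0$ and $\kappa\ge1$. There are $c>0$ and $d_0$ such that the following holds for every tree with $d\ge d_0$ leaves.*

*Fix a list of at most $e^{ad}$ architectures, each with at most $\rho(\eta d)-\eta d$ free weights. Draw the root law and all rows of all tables independently, each with density at most $\kappa$ relative to the uniform law on its simplex. With probability at least $1-e^{-cd}$, for every $R$, every convex combination $g$ of $R$ SPNs with architectures in the list satisfies*
$$\mathsf{KL}(P_\theta\|g)\ge2cd-\log R,\qquad \mathsf{TV}(P_\theta,g)\ge1-\sqrt R\,e^{-cd}.$$

*If every node has at most $b$ children, the bound on free weights can be replaced by $D-\eta d$, with $c$ and $d_0$ depending also on $b$.*

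The weights, and the choice of architectures from the list, may depend on the target. The list can contain, for instance, all LTMs within the budget that have boundedly many states and respect a given ordering of the variables.

Under these assumptions, any algorithm that adds one base network per iteration needs about $e^{cd}$ iterations to bring the KL divergence below $cd$. This holds even with unlimited data and exact optimization. The exponential constant in the guarantee of [6] is therefore unavoidable, including for deep base networks only slightly smaller than the target.

For HMMs the budget is sharp. Conditioning on the first $t\le d-2$ indices writes any HMM exactly as a mixture of $k^t$ SPNs, each with at most $(d-t)r(r+k-2)$ free weights. So a deficit of $o(d)$ weights costs $e^{o(d)}$ members with no error, while a deficit of $\Omega(d)$ costs $e^{\Omega(d)}$ members even at total variation distance $0.99$.

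Earlier approximate lower bounds for SPNs, such as [9; 11], concern specially constructed targets. The generic separation in [3] does not quantify its error. Our proof compares two costs of coding $m$ independent samples, where $m$ is a large constant. Not knowing a member with $s$ weights costs at most about $\frac s2\log m$ [19]. Not knowing the target costs at least about $\frac12D(Z)\log m$, in the spirit of Rissanen's theorem [15]. We need the second estimate uniformly in $d$ and despite the singularities of latent models, and we prove it directly.

## 6 Conclusion

For generic LTMs with boundedly many states, conditioning accounts for all the parameters that a subexponential ensemble can save, up to $o(d)$. Three questions remain open. On bounded-degree trees, our upper and lower exponents at deficit $\eta d$ are both linear in $d$ but differ in their dependence on $\eta$. We do not know whether Theorem 5.1 holds without the list of architectures. Finally, our results do not cover tied parameters, as in time-homogeneous HMMs.

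## A Proofs

### A.1 Conditioning

**Lemma A.1.** *Let $\mathsf H_Z$ be the set of all products $\bigotimes_K\mathcal A_K(\varphi_K)$ over the components of $\mathsf T-Z$.*

1. *There is an affine map $\iota$ with $\mathcal W(\iota(\varphi))=\bigotimes_K\mathcal A_K(\varphi_K)$.*
2. *Every $\mathcal W(\theta)$ is a convex combination of at most $r^{|Z|}$ members of $\mathsf H_Z$.*
3. *$\dim\mathsf H_Z=D(Z)\le2pd$, and $D(Z')\le D(Z)$ whenever $Z\subseteq Z'$.*

*Proof.* For (1), make all rows equal in the table of the top node of each component, and fix the tables of $Z$ arbitrarily.

For (2), condition on the states of $Z$. The components become independent. Each is a Markov random field on a tree, so it can be written with top-down tables.

For (3), a product of probability tensors determines its factors, so dimensions add. Applying (1) within each component gives $\mathsf H_{Z'}\subseteq\mathsf H_Z$. ∎

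**Lemma A.2.** *For each integer $L\ge1$, some $Z$ with $|Z|\le2d/L$ leaves only components with at most $L$ nodes. Likewise, some $Z$ with $|Z|\le d/L$ leaves only components with at most $L$ observed leaves.*

*Proof.* Repeatedly take a deepest node whose remaining subtree has more than $L$ nodes (respectively, observed leaves). Add it to $Z$ and delete that subtree. ∎

**Proof of Theorem 3.1.** Take a set attaining $\rho(t)$. By Lemma A.2, adding at most $\sqrt d$ nodes gives a set $Z$ whose components have at most $\lceil\sqrt d\rceil$ observed leaves each. We have $D(Z)\le\rho(t)$.

Select components until they contain at least $\Delta$ observed leaves, or until all are selected. They contain at most $\Delta+\sqrt d+1$ such leaves. Condition on $Z$ and on the indices at these leaves. This gives the stated number of terms, each of which is a point mass on the selected components.

Each $D_K$ is at least the number of observed leaves of $K$, because the family contains all product laws. So the terms range over a class of dimension at most $\max\{0,D(Z)-\Delta\}\le\rho(t)-\Delta$. ∎

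**Proof of Theorem 3.2.** The upper bound is immediate. For the lower bound, take a set attaining $\rho(t)$ and put $L=\lceil2d/t\rceil$. Enlarge the set to $Z$, with $|Z|\le2t$, so that all components have at most $L$ nodes. Since $\rho(t)\ge D(Z)$, it suffices to show $D\le D(Z)+O(t\log L)$. We do this by giving up a few parameters to make the hidden states near $Z$ observable. Let $\ell=\lceil\log_kr\rceil$.

*Step 1: choosing the nodes to give up.* Start with the set $S$ consisting of the root and all neighbours of $Z$, excluding $Z$ itself. It has $O(t)$ nodes and contains the top node of every component $K$. Call the connected components of $S$ *patches*. A patch is *complete* if it contains at least $\ell$ observed leaves or equals some $K$.

Suppose a patch $\Gamma\subset K$ is incomplete, and choose a neighbour $w\in K\setminus S$ of $\Gamma$. Moving away from $\Gamma$, take a shortest path from $w$ to an observed leaf or a node of $S$. Every hidden node of $K\setminus S$ has at least three neighbours, all in $K$. The number of nodes at a given distance from $w$ therefore at least doubles until such an endpoint is met. So the path exists and has at most $\log_2L$ edges. Add it to $S$.

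The patch gains an observed leaf or merges with another patch. In either case
$$\sum_\Gamma\big(1+\max\{0,\ \ell-\#\text{observed leaves of }\Gamma\}\big)$$
decreases by at least one. After $O(t)$ steps all patches are complete, and $|S|=O(t\log L)$.

*Step 2: an upper bound on $D$.* Let $B$ range over the components of $\mathsf T-Z-S$. The parent of the top node of $B$ lies in $S$. Any child of a node of $B$ that lies outside $B$ is the hidden top node of a patch.

Let $G_B$ be the conditional law of these children and of the observed leaves of $B$, given the parent of the top node of $B$. Let $g_B$ be the dimension of the family of all $G_B$. Different $G_B$ depend on disjoint sets of tables. The tensor $\mathcal W$ is a polynomial function of the $G_B$ and the tables of $Z\cup S$. Hence
$$D\le\sum_Bg_B+p(|Z|+|S|).$$

*Step 3: a lower bound on $D_K$.* If $K\not\subseteq S$, every patch in $K$ has at least $\ell$ observed leaves. Within each patch, let every hidden node below the top copy its parent, and let $\ell$ leaves spell out the common state in base $k$. Give the top of $K$ the uniform law, and keep all remaining tables positive and free.

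Every hidden state in $S\cap K$ is now a function of the leaf indices, and each of its values has positive probability. So all $G_B$ with $B\subseteq K$ can be computed from $\mathcal A_K$ as conditional laws. They vary independently, which gives $D_K\ge\sum_{B\subseteq K}g_B$. Summing over $K$ and using Step 2 proves the bound.

*The dimension of an HMM.* Counting parameters gives $D\le dr(r+k-2)$. For the converse we follow [1]. Kruskal's theorem [8] states that a decomposition of a three-way array into $r$ rank-one terms is unique up to order if the Kruskal ranks of its three factor matrices sum to at least $2r+2$. The Kruskal rank is the largest $j$ such that any $j$ of the $r$ factor vectors are independent.

For $\ell<i\le d-\ell$, decompose the law of $(J_{<i},J_i,J_{>i})$ according to $H_i$. The outer factors generically have rank $r$, as the copying construction shows. The middle factor generically has Kruskal rank at least two. So $P(J_i\mid H_i)$ and $P(J_{>i}\mid H_i)$ are determined up to relabelling.

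For consecutive such indices, the transition table $M$ satisfies $P(J_{>i}\mid H_i)=M\,P(J_{>i}\mid H_{i+1})$. The last matrix is determined and has rank $r$, so $M$ is determined up to relabelling too. Thus $D\ge(d-2\ell-1)\,r(r+k-2)$. ∎

### A.2 Exact separation

The structure $(\mathbb R,+,\times,<,\exp)$ is o-minimal [18]: its definable subsets of $\mathbb R$ are finite unions of points and intervals. Call a map tame if its graph is definable. We use the following standard consequences [4].

* A tame set is measurable, and contains an open box if its measure is positive.
* A tame family of nonempty sets has a tame selection.
* A tame function of $t>0$ has a limit in $[-\infty,\infty]$ as $t\to0$.
* For each finite $m$, a tame set splits into finitely many $C^m$ cells, on each of which any finitely many given tame maps are $C^m$. A cell of dimension $s$ is the graph of a $C^m$ map over an open subset of an $s$-dimensional coordinate subspace.

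For a vector-valued map $F$, let $O_m(F,\theta)$ be the span of its partial derivatives of orders $0,\dots,m$ at $\theta$. For polynomial $F$, let $o_m(F)=\max_\theta\dim O_m(F,\theta)$. The maximum is attained outside a proper algebraic subset.

**Lemma A.3.** *Let $F$ be a polynomial map from a Euclidean space to $(\mathbb R^k)^{\otimes d}$, and let $\mathsf H$ be tame of dimension $s$. For almost every $\theta$ and all $m\ge0$,*
$$o_m(F)\le\operatorname{rank}_{\mathsf H}(F(\theta))\binom{s+m}{m}.$$

*Proof.* Fix $m$ and $R$, and suppose $\operatorname{rank}_{\mathsf H}(F(\theta))\le R$ on a set of positive measure. It suffices to show $o_m(F)\le R\binom{s+m}m$.

This set is tame, so it contains an open box $U$. Select tame maps $c_i$ and $\mathcal Y_i$ on $U\times(0,1)$, with $\mathcal Y_i$ taking values in $\mathsf H$, such that
$$F_t(\theta):=\sum_{i=1}^Rc_i(\theta,t)\,\mathcal Y_i(\theta,t)\quad\text{satisfies}\quad\|F_t(\theta)-F(\theta)\|\le t.$$

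*Smoothness.* In any finite tame partition of $U\times(0,1)$, one part contains $U'\times(0,t_0)$ for some open box $U'$ and $t_0>0$. Indeed, for each $\theta$, some part contains $\{\theta\}\times(0,1/j)$ for some integer $j$. This covers $U$ by countably many tame sets, one of which has positive measure.

After shrinking the domain, we may therefore assume that all $c_i$ and $\mathcal Y_i$ are $C^{m+1}$, and that each $\mathcal Y_i$ stays in one $C^{m+1}$ cell of $\mathsf H$. Then $\mathcal Y_i=\Psi_i\circ\phi_i$, where both maps are $C^{m+1}$ and $\Psi_i$ has at most $s$ arguments.

By the product and chain rules, every $\theta$-derivative of $c_i\mathcal Y_i$ of order at most $m$ lies in $O_m(\Psi_i,\phi_i(\theta,t))$. This space has dimension at most $\binom{s+m}m$. Hence
$$\dim O_m(F_t,\theta)\le R\binom{s+m}m.\tag{1}$$

*Passing to the limit.* Let $u(\theta,t)$ be tame and $C^1$, with $u(\theta,t)\to0$ as $t\to0$ for all $\theta$ in a box. We claim that a given first derivative $\partial u$ with respect to $\theta$ also tends to zero on a smaller box.

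Its limit exists at every $\theta$. Suppose it is nonzero on a set of positive measure. Then, for some sign and some $j$, the tame set
$$\{\theta:\ \pm\partial u(\theta,t)>1/j\text{ for all }0<t<1/j\}$$
contains a box. Take a segment in that box in the direction of differentiation. The values of $u$ at its endpoints stay a fixed distance apart as $t\to0$, a contradiction. So the limit is zero on a tame set of full measure, which proves the claim.

Apply the claim repeatedly to the entries of $F_t-F$ and their derivatives. On some box, all derivatives of $F_t$ of order at most $m$ converge to those of $F$. Matrix rank cannot increase in a limit, so (1) holds for $F$ on that box. The box contains a point where $o_m(F)$ is attained. ∎

**Lemma A.4.** *Let $\mathsf T-Z$ have $n$ components, and let $\mathsf H$ be tame of dimension $s$. For almost every $\theta$, the number $R=\operatorname{rank}_{\mathsf H}(\mathcal W(\theta))$ satisfies*
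$$R\ge\frac{\prod_K(1+D_K)}{\binom{s+n}n}\qquad\text{and}\qquad R\ge(1-z)^s\prod_K(1+D_Kz)\quad(0<z<1).$$

*Proof.* Use all but one entry of each probability vector as coordinates. At a generic point, choose $D_K$ independent first derivatives of $\mathcal A_K$. Their entries sum to zero, while those of $\mathcal A_K$ sum to one. Together with $\mathcal A_K$ they form $1+D_K$ independent tensors.

Tensor products of one such choice per component are independent. A product with $i$ differentiated factors is a derivative of order $i$ of $\mathcal W\circ\iota$. By the chain rule, $O_m(\mathcal W\circ\iota,\varphi)\subseteq O_m(\mathcal W,\iota(\varphi))$. Write $e_i$ for the $i$-th elementary symmetric polynomial in the $D_K$. Lemma A.3 gives
$$\sum_{i\le m}e_i\le o_m(\mathcal W)\le R\binom{s+m}m\qquad\text{for all }m.$$
The case $m=n$ is the first bound. Multiplying by $z^m$ and summing over $m\ge0$ gives
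$$(1-z)^{-1}\prod_K(1+D_Kz)\le R\,(1-z)^{-s-1},$$
which is the second. ∎

**Proof of Theorem 4.1.** Let $L=\lceil2/\eta\rceil\le3/\eta$. Choose $Z$ with $|Z|\le\eta d$ whose components have at most $L$ nodes. Then $D_K\le\mu:=pL$ for every $K$. With $s=\dim\mathsf H$, we have $\Delta:=D(Z)-s\ge\eta d$.

Use $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $\log(1-z)\ge-z-z^2$ for $0<z\le1/2$. Lemma A.4 gives
$$\log R\ge\Delta z-\Big(\frac12\sum_KD_K^2+s\Big)z^2\ge\Delta z-\frac32\mu D(Z)z^2.$$
Taking $z=\Delta/(3\mu D(Z))\le1/3$, we obtain
$$\log R\ge\frac{\Delta^2}{6\mu D(Z)}\ge\frac{\eta^2d^2}{6\cdot(3p/\eta)\cdot2pd}=\frac{\eta^3d}{36p^2}.\qquad∎$$

**Proof of Corollary 4.2.** Theorem 3.1 gives (3)⇒(2), and (2)⇒(1) is trivial. If (1) holds, Theorem 4.1 shows that for each fixed $\eta$, eventually $s_d>\rho(\eta d)-\eta d$. Letting $\eta$ tend to zero slowly enough gives (3). For bounded degree, Theorem 3.2 gives $\rho(t_d)=D-o(d)$ whenever $t_d=o(d)$. ∎

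**Proof of Theorem 4.3.** Choose $Z$ with $|Z|\le d/L$ so that each component $K$ has $d_K\le L$ observed leaves. There are $n\le b|Z|+1\le(b+1)d/L$ components.

Since $r\ge k^L$, a hidden top node can encode all the leaf indices of its component. The other hidden nodes copy it, and each leaf reads its own digit. So $\mathcal A_K$ ranges over all probability tensors, which is also true when $K$ is a single leaf. Hence $\prod_K(1+D_K)=\prod_Kk^{d_K}=k^d$.

The function $x\mapsto(e(1+s/x))^x$ is increasing, so
$$\binom{s+n}n\le\big(e(1+s/n)\big)^n\le\big(e(1+\sigma L)\big)^{(b+1)d/L}=k^{\epsilon d}.$$
Now apply Lemma A.4. For border rank take $\sigma=k-1$. The upper bound follows by conditioning on $d-1$ indices. ∎

### A.3 Approximate separation

For densities $P,Q$, let $\beta(P,Q)=\int\sqrt{PQ}$. We use the standard inequalities
$$1-\mathsf{TV}\le\beta\le e^{-\mathsf{TV}^2/2},\qquad\mathsf{KL}\ge-2\log\beta.\tag{2}$$

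Take $L$, $Z$ and $\mu=pL$ as in the proof of Theorem 4.1, and put $\gamma=\eta/(12\mu)$. Constants $C,C_1,C_2,C_3$ may depend on $r,\mathcal F,\eta,a,\kappa$. They do not depend on the tree, on $d$, or on the integer $m\ge1$ below. Inner products are taken in $L^2$.

**Lemma A.5.** *For a list of at most $e^{ad}$ architectures with at most $s$ free weights each, there is a density $U$ on $m$-tuples of samples such that every SPN $Q$ from the list satisfies*
$$Q^{\otimes m}\le e^{ad}(4m)^{s/2}\,U.$$

*Proof.* Fix one architecture, and replace each $j$-way sum by a chain of $j-1$ coin tosses. By decomposability, top-down sampling tosses each coin at most once per sample.

We use the Krichevsky–Trofimov bound [19]. Under any fixed bias, a binary string of length at most $m$ has probability at most $2\sqrt m$ times its probability under a bias drawn from $\mathrm{Beta}(\frac12,\frac12)$.

Draw all biases independently from this law. The probability of any $m$ runs under any fixed weights is then at most $(2\sqrt m)^s$ times their averaged probability. Multiply by the leaf densities and sum over runs. Finally, average the resulting densities over the list. ∎

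**Lemma A.6.** *There are events $\Omega_\theta$, not depending on $m$, with the following properties. With probability at least $1-e^{-\gamma d}$ over $\theta$, we have $P_\theta(\Omega_\theta^c)\le e^{-\gamma d}$. Moreover, $v_\theta=\mathbf 1_{\Omega_\theta}\sqrt{P_\theta}$ satisfies, for every fixed density $Q$,*
$$\mathbb E_\theta\big[\langle v_\theta,\sqrt Q\rangle^m\big]\le C_2^d\,m^{-D(Z)/2+\eta d/4}.$$

*Proof. Step 1: revealing one component at a time.* Order the components $K_1,\dots,K_n$ by nondecreasing depth of their top nodes. Here $n\le2d$. Let $\theta_j$ be the tables of $K_j$, let $y_j$ be its observations (possibly none), and let $\theta_0$ be the tables of $Z$.

No earlier component lies below the top of $K_j$. So the conditional density of $y_j$ given $y_{<j}$ is the homogeneous mixture $q_{\varphi_j}$ with tensor $\mathcal A_{K_j}(\varphi_j)$, where $\varphi_j$ is obtained from $\theta_j$ as follows. The table $M$ of the top node is replaced by the law $\pi M$, where $\pi$ is the posterior of its parent given $y_{<j}$. If $K_j$ contains the root, then $\varphi_j=\theta_j$.

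The posterior $\pi$ depends only on $y_{<j}$ and $\theta_0,\dots,\theta_{j-1}$. For each fixed $\pi$, the law of $\varphi_j$ has a density bounded by a constant. Indeed, some $\pi_h\ge1/r$, and given the other rows, $\pi M$ is a translate of row $h$ scaled by $\pi_h$.

*Step 2: one component.* There are finitely many shapes of components with at most $L$ nodes. For each, the Jacobian of $\mathcal A_K$ has rank $D_K$ on an open set of full measure. Choose a compact subset $E_K$ of this set such that $\Pr[\varphi\notin E_K]\le\gamma$ for every $\pi$.

Near each point of $E_K$, some $D_K$ entries of $\mathcal A_K$ extend to a smooth coordinate system. By compactness, for all tensors $\mathcal Y$ and all $u>0$,
$$\Pr\big[\varphi\in E_K,\ \|\mathcal A_K(\varphi)-\mathcal Y\|\le u\big]\le Cu^{D_K}.\tag{3}$$

By linear independence, there are bounded functions $\psi_i$ with $\int\psi_if_j=\mathbf 1\{i=j\}$. For any density $q$ on the observations of $K$, integrating products of the $\psi_i$ against $q$ gives a tensor $\mathcal Y(q)$ with
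$$\|\mathcal A_K(\varphi)-\mathcal Y(q)\|\le C\,\mathsf{TV}(q_\varphi,q).$$
By (2), $\beta(q_\varphi,q)^m\le\exp(-m\|\mathcal A_K(\varphi)-\mathcal Y(q)\|^2/(2C^2))$. Integrating with (3) gives, uniformly in $\pi$ and $q$,
$$\mathbb E\big[\mathbf 1\{\varphi\in E_K\}\,\beta(q_\varphi,q)^m\big]\le C_1m^{-D_K/2}.\tag{4}$$

*Step 3: few components are singular.* Let $I_j=\mathbf 1\{\varphi_j\notin E_{K_j}\}$, $N=\sum_jI_j$ and $\Omega_\theta=\{y:N\le6\gamma d\}$. Under the joint law of $(\theta,y)$, the tables $\theta_j$ are independent of $(\theta_0,\dots,\theta_{j-1},y_{<j})$. Each $I_j$ therefore has conditional mean at most $\gamma$, and $\mathbb E\,2^N\le(1+\gamma)^n\le e^{2\gamma d}$. Hence
$$\mathbb E_\theta P_\theta(\Omega_\theta^c)\le e^{2\gamma d}\,2^{-6\gamma d}\le e^{-2\gamma d}.$$
Markov's inequality gives the first assertion.

*Step 4: the moment bound.* Put $\lambda=m^{-\mu/(2m)}\le1$, so that $\mathbf 1_{\Omega_\theta}\le\lambda^{N-6\gamma d}$. Write the $m$-th power as an integral over $m$ samples $y^1,\dots,y^m$, using superscripts for the quantities associated with each. Since $\lambda^{-6\gamma dm}=m^{\eta d/4}$,
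$$\langle v_\theta,\sqrt Q\rangle^m\le m^{\eta d/4}\int\prod_{j=1}^n\prod_{i=1}^m\lambda^{I_j^i}\sqrt{q_{\varphi_j^i}(y_j^i)\,Q(y_j^i\mid y_{<j}^i)}.$$

Only the factors with $j=n$ involve $y_n^1,\dots,y_n^m$ or $\theta_n$. Integrating out these variables replaces those factors by
$$\mathbb E_{\theta_n}\prod_{i=1}^m\lambda^{I_n^i}\,\beta\big(q_{\varphi_n^i},Q(\cdot\mid y_{<n}^i)\big).$$
By Hölder's inequality and (4), this is at most
$$C_1m^{-D_{K_n}/2}+\lambda^m\le(C_1+1)\,m^{-D_{K_n}/2}.$$
The bound is uniform in the remaining variables. Repeating the step for $j=n-1,\dots,1$ proves the second assertion, with $C_2=(C_1+1)^2$. ∎

**Proof of Theorem 5.1.** Let $s$ be the largest number of free weights in the list, so $s\le D(Z)-\eta d\le2pd$. Put $\Lambda=e^{ad}(4m)^{s/2}$. By Lemma A.5, all SPNs $Q$ from the list satisfy
$$\langle v_\theta,\sqrt Q\rangle^m\le\sqrt\Lambda\,\langle v_\theta^{\otimes m},\sqrt U\rangle=:\Xi(\theta).$$

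Let $\theta'$ be an independent copy of $\theta$. Apply Cauchy–Schwarz, and then Lemma A.6 with $Q=P_{\theta'}$, using $v_{\theta'}\le\sqrt{P_{\theta'}}$:
$$(\mathbb E\,\Xi)^2\le\Lambda\,\big\|\mathbb E\,v_\theta^{\otimes m}\big\|_2^2=\Lambda\,\mathbb E\big[\langle v_\theta,v_{\theta'}\rangle^m\big]\le\Lambda C_2^d\,m^{-D(Z)/2+\eta d/4}\le\big(C_3m^{-\eta/4}\big)^d.$$

Fix the constant $m$ so that $C_3m^{-\eta/4}\le e^{-4}$. Then $\Xi\le e^{-d}$ with probability at least $1-e^{-d}$. Combine this with the first assertion of Lemma A.6. With probability at least $1-e^{-d}-e^{-\gamma d}$, every $Q$ from the list satisfies
$$\beta(P_\theta,Q)\le\langle v_\theta,\sqrt Q\rangle+\sqrt{P_\theta(\Omega_\theta^c)}\le e^{-d/m}+e^{-\gamma d/2}.$$
For small enough $c$ and large $d$, both this bound and the failure probability are at most $e^{-cd}$.

For a convex combination $g=\sum_{i=1}^Rw_iQ_i$, we then have
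$$\beta(P_\theta,g)\le\sum_i\sqrt{w_i}\,\beta(P_\theta,Q_i)\le\sqrt R\,e^{-cd},$$
and (2) gives both conclusions.

For bounded degree, Theorem 3.2 provides $\eta'>0$, depending only on $\eta,b,r,k$, such that $\rho(\eta'd)-\eta'd\ge D-\eta d$ for large $d$. Apply the result with $\eta'$. ∎
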